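\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[skip=0.6em]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SWp}{\widehat{SW}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Sharp limits on the welfare advantage of institutional reward in non-additive social dilemmas}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen et al.\ (2026) study the social welfare that a well-mixed population of size $N$ accumulates before absorption, under Fermi imitation and a uniform institutional incentive. For additive games, they show that reward is at least as good as punishment at every matched incentive level exactly when a ratio of welfare losses is at least $1+(1+o(1))/\ln N$. They also localise the optimal incentive under strong selection. We prove matching upper and lower bounds on how far these results extend to non-additive games.

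For a fixed game and a fixed selection intensity $\beta$, the critical ratio is asymptotic to an explicit multiple of $\ln N$ if the gain from cooperating increases strictly with the number of cooperating co-players (synergy). It is asymptotic to an explicit multiple of $\sqrt{N/\ln\ln N}$ if the gain decreases strictly (discounting). Under synergy, for any fixed punishment efficiency and any fixed reward efficiency below one, optimal punishment beats optimal reward in large populations by a factor that we compute. For each $N\ge4$ we find the exact worst-case ratio over all dilemmas and all $\beta$. Finally, for punishment or inefficient reward, with the game and $N$ fixed and $\beta\to\infty$, the payoff impact of any positive optimal incentive is within $(\ln\beta+O(1))/\beta$ of one of $O(N)$ targets. Arbitrarily small perturbations of the Donation Game attain this rate.
\end{abstract}

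\tableofcontents

\section{Introduction}

Selection works against cooperation in a social dilemma, and an institution can oppose it by rewarding cooperators or by punishing defectors \cite{Sigmund,Chen}. For finite populations, Han and Tran-Thanh \cite{HT} and Duong and Han \cite{DH} studied how much such an institution must spend. More recent work evaluates incentives by \emph{social welfare}, the payoff of the population minus the spending of the institution \cite{HDP,N25,N26,N26b}. This criterion tends to favour reward. Part of a reward is returned to the population, whereas a punishment is a loss to both parties.

Nguyen et al.\ \cite{N26} make this advantage precise for the Donation Game and the linear Public Goods Game. Their Theorem~5 gives an exact condition for reward to be at least as good as punishment whenever the two shift payoffs by the same amount. If both have the same efficiency, an efficiency of about $1/(2\ln N)$ suffices, so the condition becomes easier to meet as the population grows. Their Theorems~2 and~4 place a nonzero optimal incentive within $O(1/\beta)$ of a single target for inefficient reward, and within $O(\ln\beta/\beta)$ for punishment.

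Both games are \emph{additive}: the gain from cooperating does not depend on what the others do. The analysis in \cite{N26} rests on closed formulas that need this property, and it is natural to ask whether the conclusions need it too. The closest work on non-additive games is by Duong, Durbac and Han \cite{DDH}. They treat institutional cost, with a different initial distribution. They obtain the neutral limit, and the strong-selection limit when one strategy is favoured in every state, and they study the other cases numerically.

Here we show that the conclusions do need additivity, and we find what replaces them. We use the two standard departures from additivity, synergy and discounting \cite{Hauert}, which cover every non-additive two-player dilemma. With any fixed amount of either, the reward efficiency required for dominance tends to one as $N\to\infty$, and we determine its rate, including the constant. Under synergy the ranking is reversed even after each incentive is optimised separately. Localisation survives in a weaker form, with a logarithmic loss and linearly many targets, and we give examples in which each of these losses occurs.

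The principle that punishment is cheap when defectors are rare is well known; see \cite{Chen}. So are the formulas for sojourn times of birth--death chains \cite{Ewens} and the long absorption times caused by a stable mixed state \cite{AS}. We use all three. Our contribution is the sharp bounds, which require estimates that are uniform over all incentive levels.

\subsection*{Organisation of the paper}
Section~\ref{s:model} sets up the model and Section~\ref{s:main} states the results. Section~\ref{s:num} evaluates them at parameters used in \cite{N26}, and Section~\ref{s:end} discusses their scope. Appendix~\ref{a:comp} proves the comparisons between reward and punishment. Appendix~\ref{a:loc} proves the results on localisation.

\section{Models and Methods}\label{s:model}

The dynamics and the objective are those of \cite{N26}. Only the class of games is larger.

\subsection{Social dilemmas: additivity, synergy and discounting}

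A population of $N\ge4$ players forms random groups of size $n$, where $2\le n\le N$. A cooperator with $k$ cooperating co-players earns $\pi_C(k)$, and a defector earns $\pi_D(k)$. Following \cite{Pena}, let $g_k=\pi_C(k)-\pi_D(k)$ be the gain from cooperating. We call the game a \emph{social dilemma} if
\[
g_k<0\ \text{ for all }k,\qquad \pi_D\text{ is non-decreasing},\qquad \pi_D(0)=0,\qquad K:=\pi_C(n-1)>0 .
\]
It is \emph{additive}, \emph{synergistic} or \emph{discounting} if $g_0,\dots,g_{n-1}$ is constant, strictly increasing or strictly decreasing, respectively. Every two-player dilemma has the form
\begin{equation}\label{e:PD}
\bordermatrix{~&C&D\cr C&b-c+\sigma&-c\cr D&b&0\cr},
\end{equation}
and the three cases are $\sigma=0$ (the Donation Game), $\sigma>0$ and $\sigma<0$.

Let $S_i$ be the state with $i$ cooperators. Let $\Pi_C(i)$ and $\Pi_D(i)$ be the expected payoffs in $S_i$ when co-players are sampled without replacement. Put
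\[
\delta_i=\Pi_C(i)-\Pi_D(i)<0,\qquad W_i=i\,\Pi_C(i)+(N-i)\,\Pi_D(i).
\]
For the game \eqref{e:PD},
\begin{equation}\label{e:PDdelta}
\delta_i=\delta+\sigma\,\frac{i-1}{N-1},\qquad \delta:=-c-\frac{b}{N-1},\qquad W_i=i(b-c)+\sigma\,\frac{i(i-1)}{N-1}.
\end{equation}

\subsection{Social welfare under institutional incentives}

The institution spends $\theta\ge0$ on each targeted player. A reward raises the payoff of a cooperator by $a\theta$, and a punishment lowers that of a defector by $\hat a\theta$, where $a,\hat a>0$ are the efficiencies. We call this payoff shift the \emph{impact} $s$. Under the Fermi rule with intensity $\beta>0$, the chain moves from $S_i$ to $S_{i\pm1}$ with probability
\[
\frac{i(N-i)}{N^2}\,\frac1{1+e^{\mp x_i}},\qquad x_i=\beta(\delta_i+s),
\]
and otherwise stays at $S_i$. It starts at $S_1$ or $S_{N-1}$ with equal probability and stops at $S_0$ or $S_N$. The welfare lost per targeted player and per unit of impact is
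\[
\kappa=\frac{1-a}{a}\quad\text{for reward},\qquad \hat\kappa=\frac{1+\hat a}{\hat a}\quad\text{for punishment}.
\]
One step in $S_i$ therefore yields $W_i-\kappa si$ or $W_i-\hat\kappa s(N-i)$. The expected totals before absorption are $SW(\theta)$ and $\SWp(\theta)$.

Delete the steps at which the chain does not move. Let $\tau_i$ be the expected number of visits of the resulting \emph{jump chain} to $S_i$, summed over the two starting states. Each visit lasts $N^2/(i(N-i))$ steps on average. Hence
\begin{equation}\label{e:V}
V(s):=\frac{2}{N^2}\,SW\Big(\frac sa\Big)=A-\kappa sF,\qquad
\hat V(s):=\frac{2}{N^2}\,\SWp\Big(\frac s{\hat a}\Big)=A-\hat\kappa s\hat F,
\end{equation}
where
\[
A=\sum_{i=1}^{N-1}\frac{\tau_iW_i}{i(N-i)},\qquad F=\sum_{i=1}^{N-1}\frac{\tau_i}{N-i},\qquad \hat F=\sum_{i=1}^{N-1}\frac{\tau_i}{i}.
\]

\subsection{The critical ratio}

We say that reward \emph{dominates} punishment if $\SWp(\theta)\le SW(\hat a\theta/a)$ for every $\theta\ge0$. Define
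\[
\Lambda_N=\Lambda_N(\beta)=\sup_{s>0}\frac{F(s)}{\hat F(s)} .
\]
By \eqref{e:V}, reward dominates if and only if $\kappa\Lambda_N\le\hat\kappa$, that is,
\begin{equation}\label{e:dom}
a\ \ge\ \frac{\hat a\Lambda_N}{1+\hat a(1+\Lambda_N)} .
\end{equation}
When $a=\hat a$, this reads $a\ge(\Lambda_N-1)/(\Lambda_N+1)$. In that case $\Lambda_N$ is also the supremum of the ratio between the expected institutional costs of reward and punishment.

In this notation, Theorem~5 of \cite{N26} states that the Donation Game and the Public Goods Game have, for every $\beta$,
\begin{equation}\label{e:add}
\Lambda_N=\frac{\eta_{N-1}}{\eta_0}=1+\frac{1+o(1)}{\ln N},
\end{equation}
where $\eta_0=H_N+\frac1{N-1}$, $\eta_{N-1}=H_N+1$ and $H_N=\sum_{j=1}^{N-1}1/j$.

\section{Main results}\label{s:main}

\subsection{Institutional punishment vs institutional reward}

Our first result gives the counterparts of \eqref{e:add} under synergy and under discounting.

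\begin{theorem}[Growth of the critical ratio]\label{t:ratio}
Fix a social dilemma and $\beta>0$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If the game is synergistic, then
\[
\Lambda_N\sim\frac{2\ln N}{G(\lambda)},\qquad\text{where }\ \lambda=\beta(g_{n-1}-g_0),\quad G(\lambda)=-(1+e^{\lambda})\ln(1-e^{-\lambda}).
\]
\item[(ii)] If the game is discounting, then
\[
\Lambda_N\sim\sqrt{\frac{\mu N}{2\ln\ln N}},\qquad\text{where }\ \mu=\beta(n-1)(g_{n-2}-g_{n-1}).
\]
\end{enumerate}
In both cases, for any fixed $a<1$ and $\hat a>0$, reward fails to dominate punishment for all large $N$.
\end{theorem}

For the game \eqref{e:PD}, the parameter $\lambda$ or $\mu$ equals $\beta|\sigma|$. Donation Games are thus the only two-player dilemmas in which a fixed inefficient reward can dominate a fixed punishment for all large $N$.

A failure of dominance might occur only at incentive levels that no institution would choose. Under synergy, however, it occurs at the optimum.

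\begin{theorem}[Optimal punishment beats optimal reward]\label{t:opt}
Fix a synergistic social dilemma, $\beta>0$, $0<a<1$ and $\hat a>0$. Put $\bar s=-g_{n-1}$. As $N\to\infty$,
\[
\max_{\theta\ge0}\SWp(\theta)\sim KN^2\ln N,\qquad
\frac{\max_{\theta\ge0}SW(\theta)}{\max_{\theta\ge0}\SWp(\theta)}\longrightarrow
\max\Big\{\frac{1+e^{-\beta\bar s}}2,\ 1-\frac{\kappa\bar s}{K}\Big\}<1 .
\]
The maximisers of $\SWp$ converge to $\bar s/\hat a$.
\end{theorem}

The limiting ratio does not depend on $\hat a$. In a large enough population, even a very wasteful punishment beats an almost lossless reward.

The next theorem gives the best extension of \cite[Theorem~5]{N26} that holds for all dilemmas at a given population size.

\begin{theorem}[Exact worst case]\label{t:worst}
For every $N\ge4$, every social dilemma and every $\beta>0$,
\[
\Lambda_N(\beta)\le\Lambda_N^*:=\frac{3(N-1)(N-2)}{2(2N-3)} .
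\]
If $\delta_i>\delta_{N-1}$ for all $i\le N-2$, then $\Lambda_N(\beta)\to\Lambda_N^*$ as $\beta\to\infty$. This applies to every dilemma \eqref{e:PD} with $\sigma<0$.
\end{theorem}

\subsection{Localisation of the optimal incentive}

We now fix $N$ and let $\beta\to\infty$. Write $U=V$ for reward with $0<a<1$, and $U=\hat V$ for punishment with $\hat a>0$.

\begin{theorem}[Localisation in every dilemma]\label{t:loc}
Fix $N$, a social dilemma and one of these two incentives. There are a set $\Theta\subset\mathbb R$ of at most $3N-2$ points and a constant $C_1$, both independent of $\beta$, with the following property. For all large $\beta$, every critical point $s$ of $U$, and in particular every positive maximiser, satisfies
\[
\dist(s,\Theta)\le\frac{\ln\beta+C_1}{\beta}.
\]
\end{theorem}

The radius is optimal, including the coefficient of $\ln\beta$. The number of targets needed for the critical points is optimal up to a constant factor.

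\begin{theorem}[Matching lower bounds]\label{t:low}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $N\ge4$ and $b>c>0$. Suppose that $(b-c)\frac{N-2}{N-1}$ exceeds $\kappa|\delta|\eta_{N-1}$ in the case of reward with $a<1$, or $\hat\kappa|\delta|\eta_0$ in the case of punishment. Then for each sufficiently small $\sigma>0$ in \eqref{e:PD}, every global maximiser of $U$ satisfies
\[
s^*=-\delta+\frac{\ln\beta+O(1)}{\beta}\qquad(\beta\to\infty).
\]
\item[(ii)] Let $N=n=4m+3$ with $m\ge1$. Take a Public Goods Game with enhancement factor $1<r<N$, and let $1/r<a<1$. There are social dilemmas with payoffs arbitrarily close to this game for which, as $\beta\to\infty$, $V$ has $m$ local maximisers with distinct limits.
\end{enumerate}
\end{theorem}

In part (i), the target $-\delta$ is the same as in \cite{N26}. So the $O(1/\beta)$ rate of \cite[Theorem~2]{N26} is destroyed by arbitrarily weak synergy, and the $O(\ln\beta/\beta)$ rate of \cite[Theorem~4]{N26} cannot be improved on any neighbourhood of these Donation Games. We do not claim that the logarithm is needed at $\sigma=0$.

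\subsection*{Idea of the proofs}

The ratio $F/\hat F$ is large when the chain spends most of its time in states with few defectors. In an additive game, an incentive that makes rare defectors neutral also makes rare cooperators neutral, and the two effects cancel. Synergy separates them. Near $s=\bar s$, rare defectors linger while rare cooperators die out quickly, so $F\approx2\ln N$ while $\hat F$ stays bounded.

Under discounting, the incentive can create a stable state with $m$ defectors, at which the ratio is about $N/m$. Up to lower-order factors, this state contributes $e^{\mu m^2/(2N)}$ to $\hat F$. It must outweigh the contribution, of order $\ln N$, from the spread of a cooperative mutant. The smallest $m$ for which it does so is about $\sqrt{2N\ln\ln N/\mu}$.

Theorems~\ref{t:worst}--\ref{t:low} use a decomposition of the paths of the jump chain, together with a comparison of the largest exponential terms as $\beta\to\infty$.

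\section{Numerical illustration}\label{s:num}

The following values come from the closed formulas above. No simulation is involved.

Let $N=100$, so that $H_N\approx5.177$. The Donation Game has $\Lambda_N\approx1.19$, and at equal efficiencies reward dominates once $a$ exceeds about $0.087$. For any dilemma \eqref{e:PD} with $\sigma<0$, Theorem~\ref{t:worst} gives $\sup_\beta\Lambda_N\approx73.9$. Dominance at all selection intensities then requires $a$ to exceed about $0.973$.

Next take $b=5$ and $c=0.2$, the payoffs used for punishment in \cite{N26}. Then $(b-c)\frac{N-2}{N-1}\approx4.75$. For $a=0.8$ we have $\kappa|\delta|\eta_{N-1}\approx0.39$, and for $\hat a=0.6$ we have $\hat\kappa|\delta|\eta_0\approx3.47$. Theorem~\ref{t:low}(i) therefore applies to both incentives.

\section{Conclusions and Future Work}\label{s:end}

The welfare advantage of reward established in \cite{N26} depends on additivity. At fixed selection intensity the critical ratio has order $1$, $\ln N$ or $\sqrt{N/\ln\ln N}$, according to whether the gain from cooperating is constant, strictly increasing or strictly decreasing. Localisation is more robust, since it holds in every dilemma at the sharp rate $\ln\beta/\beta$.

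Three restrictions should be kept in mind. First, Theorems~\ref{t:ratio} and~\ref{t:opt} are asymptotic, and the populations they require may be very large when the game is nearly additive. Second, under discounting we compare the incentives at equal impact, and we do not rank their optimised values. Third, the objective of \cite{N26} counts welfare only until absorption. At the optimal punishment of Theorem~\ref{t:opt}, the average of the $x_i$ has a negative limit, so the stationary frequency of cooperation under rare mutation, $(1+e^{-\sum_ix_i})^{-1}$, tends to zero. That theorem should not be read as a statement about stationary welfare.

It would be interesting to find the growth of $\Lambda_N$ for non-monotone gains, such as those of collective risk games, and to describe the crossover between the three regimes when $\sigma\to0$ with $N$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

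\section{Proof of the main results: reward vs punishment}\label{a:comp}

The letters $\gamma$ and $C$ denote small and large positive constants that may change from line to line. They do not depend on $s$ or on the parameter that tends to infinity. We write $f\asymp g$ if $\gamma g\le f\le Cg$.

\subsection{Visits of the jump chain}

Given a real sequence $y=(y_1,\dots,y_{N-1})$, consider the walk that starts at $1$, stops at $0$ or $N$, and steps from $k$ to $k\pm1$ with probability $(1+e^{\mp y_k})^{-1}$. Let $\rho(y)$ be its probability of reaching $N$, and let $v_k(y)$ be its expected number of visits to $k$. For $1\le k\le N-2$, let $q_k(y)$ be its expected number of steps from $k+1$ to $k$, and set $q_0=q_{N-1}=0$. For $0\le k\le N-1$ put
\[
p_k(y)=e^{-(y_1+\dots+y_k)},\qquad R_k(y)=\sum_{j=k}^{N-1}\frac{p_j(y)}{p_k(y)} .
\]
Then $R_{N-1}=1$ and $R_{k-1}=1+e^{-y_k}R_k$. The following formulas are classical \cite{Ewens}.

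\begin{lemma}\label{l:visits}
We have $\rho=1/R_0$. For $1\le k\le N-1$, we have $q_k=(R_k-1)/R_0$ and
\[
v_k=(1+e^{-y_k})\frac{R_k}{R_0}=\frac{R_{k-1}+R_k-1}{R_0}=\rho+(1-\rho)\mathbf 1_{k=1}+q_{k-1}+q_k .
\]
\end{lemma}

\begin{proof}
The expected number of upward steps from $k$ is $q_k+\rho$. The expected number of downward steps from $k$ is $e^{-y_k}$ times as large. Hence
\begin{equation}\label{e:flow}
1-\rho=e^{-y_1}(q_1+\rho),\qquad q_{k-1}=e^{-y_k}(q_k+\rho)\quad(k\ge2).
\end{equation}
Downward induction gives $q_k+\rho=\rho R_k$ for $k\ge1$, and then $\rho R_0=1$. Adding the upward and downward steps gives $v_k$.
\end{proof}

The cooperative mutant follows the walk with sequence $x$. If we count defectors, the defective mutant follows the walk with $y_k=-x_{N-k}$. Thus $\tau_i=v_i(x)+v_{N-i}(y)$.

Write $p_j=p_j(x)$ and $w_i=1/p_{i-1}+1/p_i$. Since $p_k(y)=p_{N-1-k}/p_{N-1}$, Lemma~\ref{l:visits} gives
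\begin{equation}\label{e:green}
v_i(x)=w_i\,\frac{\sum_{j\ge i}p_j}{\sum_jp_j},\qquad
v_{N-i}(y)=\rho(y)\,w_i\sum_{j<i}p_j,\qquad \rho(y)=\frac{p_{N-1}}{\sum_jp_j}.
\end{equation}
The same formulas hold with $x$ and $y$ interchanged. The last expression in Lemma~\ref{l:visits} shows that, for any weights $\ell_1,\dots,\ell_{N-1}$,
\begin{equation}\label{e:path}
\sum_i\tau_i\ell_i=\ell_1+\ell_{N-1}+\rho(x)\sum_{i\ge2}\ell_i+\rho(y)\sum_{i\le N-2}\ell_i+\sum_{i=1}^{N-2}B_i(\ell_i+\ell_{i+1}),
\end{equation}
where $B_i=q_i(x)+q_{N-1-i}(y)\ge0$.

We also record what happens to a fixed game as $N\to\infty$. The hypergeometric probabilities are polynomials in $z=i/N$ of degree at most $n-1$, whose coefficients converge to those of the binomial probabilities. So $\Pi_C$, $\Pi_D$ and $\delta_i$ are polynomials in $z$ with convergent coefficients. The limit of $\delta_i$ is
\[
d(z)=\sum_k\tbinom{n-1}kz^k(1-z)^{n-1-k}g_k,\quad\text{with}\quad
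d'(z)=(n-1)\sum_k\tbinom{n-2}kz^k(1-z)^{n-2-k}(g_{k+1}-g_k).
\]
Consequently, uniformly in $i$,
\begin{equation}\label{e:slope}
\delta_i=d(i/N)+o(1),\qquad N(\delta_{i+1}-\delta_i)=d'(i/N)+o(1).
\end{equation}
On all of $[0,1]$, $d'$ is positive under synergy and negative under discounting.

\subsection{Synergy}

Put $P(y)=\sum_kv_k(y)/k$ and $Q(y)=\sum_kv_k(y)/(N-k)$, so that
\begin{equation}\label{e:PQ}
F=Q(x)+P(y),\qquad \hat F=P(x)+Q(y).
\end{equation}

\begin{lemma}\label{l:syn}
Let $y$ be any sequence with $\gamma_0/N\le y_{k+1}-y_k\le C_0/N$, where $\gamma_0,C_0>0$ are fixed. Put $\varepsilon=(\ln N)^{-2}$ and let $N\to\infty$.
\begin{enumerate}
\item[(a)] $v_k\le\min\{2,\,1+e^{-y_1}\}$ for all $k$. Also $P\ge1$ and $Q\le P\le2H_N$.
\item[(b)] For fixed $\zeta>0$, $P=O(1)$ uniformly over $y_1\le-\zeta$. If $y_1\to-\lambda<0$, then $P\to G(\lambda)$.
\item[(c)] If $y_1\ge\varepsilon$, then $Q\ge(1-e^{-y_1})H_N$ and $P\sim(1+e^{-y_1})\ln N$.
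\item[(d)] If $y_1=\varepsilon$, then $Q\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $R_k=\sum_{j=0}^{N-1-k}e^{-(y_{k+1}+\dots+y_{k+j})}$. As $k$ increases, this sum has fewer terms and no term grows. So $R_k$ is decreasing, and by Lemma~\ref{l:visits} so is $v_k$. The same lemma gives $1\le v_1\le\min\{2,1+e^{-y_1}\}$. The rearrangement inequality gives $Q\le P$.

(b) For $k\le\gamma N$ we have $y_k\le-\zeta/2$, and hence $R_k\le e^{-\zeta/2}R_{k-1}$. Since $R_k$ is decreasing, it follows after reducing $\gamma$ that $v_k\le2R_{k-1}/R_0\le2e^{-\gamma(k-1)}$ for all $k$. So $P=O(1)$. If $y_1\to-\lambda$, then for each fixed $k$ we have $R_k\to\infty$ and $R_k/R_{k-1}\to e^{-\lambda}$. Thus $v_k\to(1+e^\lambda)e^{-k\lambda}$, and dominated convergence gives $P\to G(\lambda)$.

(c) We have $v_k\ge1/R_0\ge1-e^{-y_1}$, which gives the bound on $Q$. Let $J=\lfloor N\varepsilon^2\rfloor$ and $y'=(1+2C_0\varepsilon)y_1$. Then $y_j\le y'$ for $j\le2J$, and $Jy'\to\infty$. For $0\le k\le J$, therefore,
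\begin{equation}\label{e:Rlow}
R_k\ge\frac{1-e^{-Jy'}}{1-e^{-y'}}\ge\frac{1-o(1)}{1-e^{-y_1}}\ge(1-o(1))R_0 .
\end{equation}
The middle step uses the concavity of $1-e^{-t}$. Also $y_k=y_1+o(1)$ for $1\le k\le J$, so $v_k\ge(1-o(1))(1+e^{-y_1})$ in this range. Since $\ln J\sim\ln N$, this and (a) give the estimate for $P$.

(d) By \eqref{e:Rlow}, $R_0\ge\gamma/\varepsilon$. Fix $\zeta\in(0,1/2)$. For $k\ge\zeta N$, $y_k$ is bounded below by a positive constant, so $R_k=O(1)$ and $v_k=O(\varepsilon)$. These indices contribute $O(\varepsilon H_N)=o(1)$ to $Q$. The others contribute at most $4\zeta$, and $\zeta$ is arbitrary.
\end{proof}

In a synergistic game, \eqref{e:slope} shows that both $x$ and $y$ satisfy the hypothesis of Lemma~\ref{l:syn} for large $N$. Moreover, $x_1+y_1=\beta(\delta_1-\delta_{N-1})$ does not depend on $s$ and tends to $-\lambda$.

\begin{proof}[Proof of Theorem~\ref{t:ratio}(i)]
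Take $s_N=-\delta_{N-1}-\varepsilon/\beta$, which tends to $\bar s=-g_{n-1}>0$. Then $y_1=\varepsilon$ and $x_1\to-\lambda$. Lemma~\ref{l:syn} and \eqref{e:PQ} give
\begin{equation}\label{e:sN}
F(s_N)\sim2\ln N,\qquad \hat F(s_N)\to G(\lambda).
\end{equation}
This proves the lower bound.

For the upper bound, part (a) gives $F/\hat F\le1+P(y)/\hat F$. For fixed $\zeta>0$, this is bounded over $y_1\le-\zeta$ by (b), and over $y_1\ge\zeta$ by (a) and (c). Choose impacts with $F/\hat F\sim\Lambda_N$. Since $\Lambda_N\to\infty$, they must satisfy $y_1\to0$, and so $x_1\to-\lambda$. Then $\hat F\ge P(x)\to G(\lambda)$ and $P(y)\le2H_N$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
As polynomials in $z=i/N$, $\Pi_C$ equals $K$ at $z=1$ and $\Pi_D$ vanishes at $z=0$. Their coefficients are bounded, so $W_i/i=\Pi_C+(1-z)\Pi_D/z=K+O(1-z)$. Since $\tau_i\le4$, we get $A=KF+O(1)$. Thus, uniformly in $s$,
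\[
V=(K-\kappa s)F+O(1),\qquad \hat V=KF-\hat\kappa s\hat F+O(1).
\]
For large $N$, one of $x_1,y_1$ is at most $-\lambda/3$. Lemma~\ref{l:syn}(a),(b) then gives $F\le2H_N+O(1)$ for all $s$. If $s\to s'<\bar s$, then $y_1\to\beta(\bar s-s')$ and eventually $x_1\le-\lambda$. In this case the same lemma gives
\begin{equation}\label{e:left}
F\le\big(1+e^{\beta(s'-\bar s)}+o(1)\big)\ln N .
\end{equation}

\emph{Punishment.} We have $\hat V\le2KH_N+O(1)$, and $\hat V(s_N)\sim2K\ln N$ by \eqref{e:sN}. This proves the first claim. By \eqref{e:left}, maximisers cannot accumulate below $\bar s$. If $s\ge\bar s+\zeta$ for a fixed $\zeta>0$, then $P(y)=O(1)$ and $\hat F\ge P(x)\ge Q(x)$. Hence
\[
\hat V\le(K-\hat\kappa\bar s)\,Q(x)+O(1)\le2\max\{K-\hat\kappa\bar s,0\}H_N+O(1),
\]
which is not optimal for large $N$. So the maximising impacts tend to $\bar s$.

\emph{Reward.} Let $h(s)=(K-\kappa s)(1+e^{\beta(s-\bar s)})$. Lemma~\ref{l:syn} gives $V(0)/\ln N\to h(0)>0$, and \eqref{e:sN} gives $V(s_N)/\ln N\to h(\bar s)$. In particular, for large $N$ the maximisers lie in $[0,K/\kappa]$. Take a subsequence along which they converge, say to $s'$.

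If $s'\ge\bar s$, then $\limsup V/\ln N\le2(K-\kappa s')\le h(\bar s)$. If $s'<\bar s$, then $\limsup V/\ln N\le h(s')$ by \eqref{e:left}. The function
\[
e^{\beta(\bar s-s)}h'(s)=\beta(K-\kappa s)-\kappa\big(1+e^{\beta(\bar s-s)}\big)
\]
is increasing on $[0,\bar s]$, so the maximum of $h$ on this interval is at an endpoint. Therefore $\max V/\ln N\to\max\{h(0),h(\bar s)\}$. Dividing by $2K$ gives the stated ratio.
\end{proof}

\subsection{Discounting}

Here we index states by the number $k$ of defectors. Put $u_k=\tau_{N-k}$, so that $F=\sum_ku_k/k$ and $\hat F=\sum_ku_k/(N-k)$. By \eqref{e:slope}, for large $N$,
\begin{equation}\label{e:dec}
y_k-y_{k+1}\asymp\frac1N\ \text{ for all }k,\qquad y_k-y_{k+1}=\frac{\mu+o(1)}N\ \text{ uniformly for }k\le N^{2/3}.
\end{equation}
Define $Y_k=y_1+\dots+y_k$, with $Y_0=0$, and
\[
T_k=\sum_{j=0}^{k-1}e^{Y_{k-1}-Y_j},\qquad m_*=\sqrt{\frac{2N\ln\ln N}{\mu}} .
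\]
Theorem~\ref{t:ratio}(ii) says that $\Lambda_N\sim N/m_*$. Since $Y_j\le jy_1$, summing a geometric series gives
\begin{equation}\label{e:Tlow}
T_k\ge\frac{e^{Y_{k-1}}}{2y_1}\qquad\text{whenever }ky_1\ge1 .
\end{equation}

\begin{lemma}\label{l:disc}
There is a constant $\xi\in(0,1]$ such that, for large $N$ and whenever $y_1\le\xi$, we have $u_k\asymp T_k$ for all $k$, and $\hat F\ge\gamma\ln N$.
\end{lemma}

\begin{proof}
By \eqref{e:dec}, the average of the $x_i$ exceeds $x_{N-1}=-y_1$ by at least $2\xi$, for some constant $\xi\in(0,1]$. If $y_1\le\xi$, this average is at least $\xi$. Since $x$ is decreasing, $x_1+\dots+x_j\ge j\xi$ for every $j$. Hence $\rho(x)\ge1-e^{-\xi}$, and $\hat F\ge\rho(x)H_N\ge\gamma\ln N$.

Now apply \eqref{e:green} with $x$ and $y$ interchanged. It gives
\[
v_{N-k}(x)=\rho(x)(1+e^{y_k})T_k,\qquad v_k(y)\le(1+e^{y_k})e^{Y_{k-1}}\le(1+e^{y_k})T_k .
\]
As $y_k\le1$, we obtain $u_k\asymp T_k$.
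\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ratio}(ii)]
Fix $\zeta\in(0,1/4)$. The constants below may depend on $\zeta$.

\textbf{Lower bound.} Let $m=\lceil(1+\zeta)m_*\rceil$ and $M=\lceil(1+2\zeta)m_*\rceil$. Choose $s=-\delta_{N-m}>0$, so that $y_m=0$. Then $y_1\asymp m/N\to0$, and Lemma~\ref{l:disc} applies. Summing \eqref{e:dec} gives
\[
e^{Y_m}=(\ln N)^{(1+\zeta)^2+o(1)},\qquad e^{Y_M}=(\ln N)^{1+2\zeta+o(1)} .
\]
Split $\hat F=\hat F_1+\hat F_2$ into the sums over $k\le M$ and $k>M$.

For $m-\sqrt N\le k\le m$ we have $Y_{k-1}\ge Y_m-C$ and $ky_1\to\infty$. So \eqref{e:Tlow} gives $T_k\ge\gamma e^{Y_m}N/m$, and
\[
\hat F_1\ge\gamma\,\frac{\sqrt N}{m}\,e^{Y_m}=(\ln N)^{(1+\zeta)^2+o(1)} .
\]

Now let $k>M$. In the terms of $T_k$ with $j\le m$, we have $Y_j\ge0$ and $Y_{k-1}\le Y_M-\gamma(k-1-M)m/N$. In the terms with $m<j<k$, \eqref{e:dec} gives
\[
Y_j-Y_{k-1}\ge\frac\gamma N\sum_{l=j+1}^{k-1}(l-m)\ge\frac{\gamma\,(k-1-j)(k-m)}{2N}.
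\]
Therefore
\[
T_k\le(m+1)\,e^{Y_M}e^{-\gamma(k-1-M)m/N}+\frac{CN}{k-m}.
\]
Divide by $N-k$ and sum over $k>M$. The first term contributes $O(e^{Y_M})$ from $k\le N/2$ and $o(1)$ from $k>N/2$. The second contributes $O(\ln N)$. Since $(1+\zeta)^2>1+2\zeta$, we conclude that $\hat F_2=o(\hat F_1)$. Finally $F\ge\frac{N-M}{M}\hat F_1$, so
\[
\Lambda_N\ge\frac{1-o(1)}{1+2\zeta}\cdot\frac N{m_*}.
\]

\textbf{Upper bound.} Let $M_1,M_2,M_3$ be the integer parts of $(1-3\zeta)m_*$, $(1-2\zeta)m_*$ and $(1-\zeta)m_*$. The terms of $F$ with $k>M_1$ sum to at most $(N/M_1)\hat F$. Let $E=\sum_{k\le M_1}u_k/k$ be the rest. We show that $E/\hat F=o(N/m_*)$ uniformly in $s$, in three cases.

\emph{Case 1: $y_{M_3}\le0$.} Then $y_1\le Cm_*/N\le\xi$, so Lemma~\ref{l:disc} applies. By \eqref{e:dec}, the positive entries of $y$ sum to at most $((1-\zeta)^2+o(1))\ln\ln N$. Hence $T_k\le k(\ln N)^{1-\zeta}$ for large $N$, and
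\[
E/\hat F\le Cm_*(\ln N)^{-\zeta}.
\]
This is $o(N/m_*)$, because $m_*^2/N=O(\ln\ln N)$.

\emph{Case 2: $y_{M_3}>0$ and $y_1\le\xi$.} For $l\le M_2$ we have $y_l\ge\gamma m_*/N$ and $y_1-y_l\le Cm_*/N$, so $y_l\ge\gamma y_1$. Put $t=m_*y_1$, and note that $t\ge\gamma\ln\ln N$. The sequence $Y_k$ increases up to $k=M_3$. So $T_k\le ke^{Y_{M_1}}$ for $k\le M_1$, and Lemma~\ref{l:disc} gives $E\le Cm_*e^{Y_{M_1}}$.

For $M_2<k\le M_3$ we have $Y_{k-1}\ge Y_{M_1}+\gamma t$ and $ky_1\ge1$. By \eqref{e:Tlow},
\[
\hat F\ge\frac{\gamma m_*}{Ny_1}\,e^{Y_{M_1}+\gamma t},\qquad\text{so}\qquad \frac E{\hat F}\le Cte^{-\gamma t}\,\frac N{m_*}=o\Big(\frac N{m_*}\Big).
\]

\emph{Case 3: $y_1>\xi$.} There is $J\asymp N$, with $J<N$, such that $y_k\ge\xi/2$ for $k\le J$. Let $k<k'\le J$. From $k$ defectors, the jump chain steps to $k+1$ with probability at least $1/2$. By the formula $\rho=1/R_0$, applied on the interval $[k,k']$, it then reaches $k'$ before $k$ with probability at least $1-e^{-\xi/2}$. Different visits to $k$ start disjoint excursions, so $u_{k'}\ge\gamma u_k$. Put $u=\max_{k\le M_1}u_k$. Summing over $M_1<k'\le J$ gives $\hat F\ge\gamma u$, while $E\le uH_N$. So $E/\hat F=O(\ln N)=o(N/m_*)$.

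We have shown that $\Lambda_N\le\frac{1+o(1)}{1-3\zeta}\cdot\frac N{m_*}$. Letting $\zeta\to0$ in the two bounds proves (ii). The last sentence of Theorem~\ref{t:ratio} follows because $\kappa\Lambda_N\to\infty$ in both cases.
\end{proof}

\subsection{The worst case at a fixed population size}

\begin{proof}[Proof of Theorem~\ref{t:worst}]
Apply \eqref{e:path} with $\ell_i=1/(N-i)$ for $F$, and with $\ell_i=1/i$ for $\hat F$. Without the terms in $B_i$, the pair $(F,\hat F)$ is a convex combination of four pairs, corresponding to the fixation or extinction of each mutant:
\[
\big(\tfrac N{N-1},\tfrac N{N-1}\big),\qquad(2H_N,2H_N),\qquad(\eta_{N-1},\eta_0),\qquad(\eta_0,\eta_{N-1}).
\]
For $N\ge4$, each has ratio at most $1+1/H_N\le17/11<9/5\le\Lambda_N^*$. The pair multiplying $B_i$ has ratio
\[
\Big(\frac1{N-i}+\frac1{N-i-1}\Big)\Big/\Big(\frac1i+\frac1{i+1}\Big).
\]
This increases with $i$ and equals $\Lambda_N^*$ at $i=N-2$. Hence $F\le\Lambda_N^*\hat F$.

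For the limit, fix $s$ with $\max_{i\le N-2}(-\delta_i)<s<-\delta_{N-1}$ and let $\beta\to\infty$. Then $x_i\to+\infty$ for $i\le N-2$, and $x_{N-1}\to-\infty$. With probability tending to one, the defective mutant alternates between one and two defectors for any prescribed number of steps. So $B_{N-2}\ge q_1(y)\to\infty$. By \eqref{e:flow},
\[
q_{i-1}(x)\le e^{-x_i}(q_i(x)+1)\quad(2\le i\le N-2),\qquad q_k(y)\le e^{y_k}q_{k-1}(y)\quad(k\ge2).
\]
All these exponential factors tend to zero, so $B_i=o(B_{N-2})$ for $i<N-2$. The term in $B_{N-2}$ therefore dominates both $F$ and $\hat F$, and $F/\hat F\to\Lambda_N^*$.
\end{proof}

\section{Proof of the main results: localisation}\label{a:loc}

In this appendix $N$ is fixed and $\beta\to\infty$. We have $U(s)=\sum_i\tau_i\ell_i(s)$, where
\[
\ell_i(s)=\frac{W_i-\kappa si}{i(N-i)}\quad\text{for reward},\qquad \ell_i(s)=\frac{W_i-\hat\kappa s(N-i)}{i(N-i)}\quad\text{for punishment}.
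\]
Each $\ell_i$ is affine with negative slope and does not depend on $\beta$.

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{t:loc}]
Write $p_j=e^{\beta(\alpha'_j-js)}$, where $\alpha'_j=-(\delta_1+\dots+\delta_j)$. By \eqref{e:green}, $\tau_i\sum_jp_j$ is a sum of terms $e^{\beta(\alpha-ks)}$, with $k\in\{0,\dots,N-1\}$ and with $\alpha$ independent of $\beta$ and $s$. Every such $k$ occurs for $i=1$. Let $\alpha_k$ be the largest $\alpha$ that occurs together with $k$, over all $i$. Collecting terms gives
\[
U(s)=\frac{\sum_{k=0}^{N-1}h_{k,\beta}(s)\,e^{\beta(\alpha_k-ks)}}{\sum_{j=0}^{N-1}e^{\beta(\alpha'_j-js)}} .
\]
Each $h_{k,\beta}$ is affine. Its coefficients converge exponentially fast to those of a non-empty sum $h_k$ of functions $\ell_i$. In particular, $h_k$ has negative slope.

Let $\Theta$ consist of the break points of $\max_k(\alpha_k-ks)$, the break points of $\max_j(\alpha'_j-js)$, and the zeros of the $h_k$. Then $|\Theta|\le2(N-1)+N$.

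Suppose that $t:=\dist(s,\Theta)>(\ln\beta+C_1)/\beta$, and let $k$ and $j$ attain the two maxima at $s$. They do so on all of $[s-t,s+t]$. Distinct slopes differ by at least one, so at $s$ every other line lies at least $t$ below the corresponding maximum. Define $E$ by
\[
U=e^{\beta(\alpha_k-\alpha'_j+(j-k)s)}\,(h_{k,\beta}+E).
\]
Since $1+|s|\le C(1+t)$, for large $\beta$ we have
\[
\beta|E(s)|+|E'(s)|\le C\beta(1+t)e^{-\beta t}\le2Ce^{-C_1},
\]
with $C$ independent of $C_1$. Now $U'(s)$ is a positive multiple of
\[
\beta(j-k)(h_{k,\beta}+E)+h'_{k,\beta}+E' .
\]
If $j=k$, this is negative once $C_1$ is large enough. If $j\ne k$, then $\beta|h_{k,\beta}(s)|\ge\gamma\beta t\ge\gamma\ln\beta$, because the zero of $h_{k,\beta}$ is exponentially close to $\Theta$. The other terms are bounded. In both cases $U'(s)\ne0$ for large $\beta$.
\end{proof}

\subsection{Lower bound on the radius}

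\begin{proof}[Proof of Theorem~\ref{t:low}(i)]
Put $s_0=-\delta=-\delta_1$, and define the strictly decreasing affine functions
\[
U_0=\ell_1+\ell_{N-1},\qquad U_+=\ell_{N-1}+\sum_i\ell_i,\qquad U_-=\ell_1+\sum_i\ell_i .
\]
At $\sigma=0$ we have $U_-(0)=(b-c)\eta_0$. Also $U_+(s_0)$ equals $(b-c-\kappa s_0)\eta_{N-1}$ for reward and $(b-c)\eta_{N-1}-\hat\kappa s_0\eta_0$ for punishment. The hypothesis thus says that $U_+(s_0)>U_-(0)$ at $\sigma=0$. By continuity, and since all $W_i>0$, each small $\sigma>0$ satisfies
\begin{equation}\label{e:order}
U_+(s_0)>U_-(0)>U_0(0)>0 .
\end{equation}
Fix such a $\sigma$. We have $U(0)>0$, and all the $\ell_i$ are negative for large $s$. So the maximisers stay in a bounded interval, to which we restrict attention.

By \eqref{e:PDdelta}, both $x$ and $y$ increase in steps of $\beta\sigma/(N-1)$. For such a sequence $R_k$ is decreasing, as in Lemma~\ref{l:syn}(a). For $1\le k\le N-2$ it follows that $R_0\ge R_{k-1}\ge e^{-y_k}R_{k+1}$, and so
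\[
q_k=\frac{e^{-y_{k+1}}R_{k+1}}{R_0}\le e^{-\beta\sigma/(N-1)} .
\]
Let $\phi(t)=1/(1+e^{-t})$. The first equation of \eqref{e:flow} gives $|\rho(y)-\phi(y_1)|\le q_1(y)$. The same bounds hold for $x$. Hence \eqref{e:path} becomes
\begin{equation}\label{e:two}
U=U_0+\phi(x_1)(U_+-U_0)+\phi(y_1)(U_--U_0)+O(e^{-\gamma\beta}).
\end{equation}
Here $x_1=\beta(s-s_0)$. Since $\delta_{N-1}>\delta_1$, the factor $\phi(y_1)$ is exponentially small on a fixed neighbourhood of $[s_0,\infty)$.

Taking $s=s_0+\beta^{-1/2}$ shows that $\max U\ge U_+(s_0)-o(1)$. Suppose that maximisers converge to $s'$ along a subsequence. If $s'<s_0$, then \eqref{e:two} gives $\limsup U\le U_-(0)$. If $s'>s_0$, it gives $U\to U_+(s')$. Both values are less than $U_+(s_0)$, so $s^*\to s_0$. By \eqref{e:order}, $D:=U_+(s_0)-U_0(s_0)$ is positive, so \eqref{e:two} also forces $x_1\to+\infty$ at the maximisers.

Write $s=s_0+(\ln\beta+z)/\beta$ and $B=-U_+'>0$. Whenever $s\to s_0$ and $x_1\to+\infty$, \eqref{e:two} gives
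\[
\beta\big(U_+(s_0)-U(s)\big)-B\ln\beta=Bz+(D+o(1))e^{-z}+o(1).
\]
At a maximiser, the left side is at most its value at $z=0$, which is $D+o(1)$. Since $Bz+\frac D2e^{-z}\to\infty$ as $|z|\to\infty$, we conclude that $z=O(1)$.
\end{proof}

\subsection{Lower bound on the number of targets}

\begin{proof}[Proof of Theorem~\ref{t:low}(ii)]
Define two non-increasing blocks, each with $2m$ entries and with sum $2m^2$:
\[
I_1=(2m-1,2m-1,\dots,3,3,1,1),\qquad I_2=(2m,2m-2,2m-2,\dots,2,2,0).
\]
Let $(\omega_1,\dots,\omega_{N-1})=(I_1,\,-4m^2,\,I_2,\,-4m^2)$ and $\omega_N=0$. If $c>0$ is the contribution in the Public Goods Game, put
\[
\pi_D(k)=\frac{rck}N,\qquad \pi_C(k)=\frac{rc(k+1)}N-c-\varepsilon\omega_{k+1}.
\]
For small $\varepsilon>0$ this is a social dilemma, and $\delta_i=-c-\varepsilon\omega_i$ because $n=N$. Let $s=c+\varepsilon t$ with $0\le t\le2m$. Then
\[
x_i=\beta\varepsilon(t-\omega_i),\qquad \ell_i(s)=\frac{(r-1-\kappa)c+O(\varepsilon)}{N-i}.
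\]
The condition $a>1/r$ means that $r-1>\kappa$. Fix $\varepsilon$ so small that all these $\ell_i(s)$ are positive. Then $V(s)\asymp\sum_kv_k(x)+\sum_kv_k(y)$, uniformly in $t$ and $\beta$.

By Lemma~\ref{l:visits}, $\sum_kv_k(x)\asymp\max_kR_k(x)/R_0(x)$. Up to a bounded error, the logarithm of this quantity is the largest sum of the $-x_i$ over an interval of indices, minus the largest such sum over an initial interval. Empty intervals are allowed. The same holds for $y$.

Every initial sum of the $-y_k=\beta\varepsilon(t-\omega_{N-k})$ is non-negative, because $\omega_{N-1}=-4m^2$. The two maxima for $y$ therefore agree, and $\sum_kv_k(y)\asymp1$.

For $x$, the sum of $\omega_i-t$ over any interval containing an entry $-4m^2$ is at most zero. Put $\Sigma_\nu(t)=\sum_{\omega\in I_\nu}(\omega-t)_+$, counting multiplicities. Since the blocks are non-increasing, the largest initial sum of $\omega_i-t$ is $\Sigma_1$, and the largest interval sum is $\max\{\Sigma_1,\Sigma_2\}$. Moreover,
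\[
\Sigma_2(t)-\Sigma_1(t)=\sum_{j=1}^m\Big[(2j-t)_+-2(2j-1-t)_++(2j-2-t)_+\Big]=\dist(t,2\mathbb Z).
\]
It follows that
\[
V(c+\varepsilon t)\asymp\exp\big(\beta\varepsilon\,\dist(t,2\mathbb Z)\big)\qquad(0\le t\le2m).
\]
For large $\beta$, the maximum over each interval $2j-2\le t\le2j$ is therefore attained at an interior point within $O(1/\beta)$ of $2j-1$. This gives $m$ local maximisers of $V$, with the distinct limits $c+(2j-1)\varepsilon$ for $j=1,\dots,m$.
\end{proof}

\end{document}
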